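# Exact Rates for Extremal Distributions in Sensitivity Analysis Using Propensity Scores

Claude

*Autonomous unpublished manuscript*

A sensitivity analysis for an observational study produces a bound on a causal effect and a counterfactual distribution that attains the bound. Tan (2006) computed both by linear programming under finitely many balance constraints and conjectured that the distribution converges at rate $n^{-1/2}$. We settle this conjecture and find the rates that hold without any outcome model. The conjecture is false in general: in a heteroscedastic normal model, the rate is $n^{-1/4}$ for every sensitivity parameter $\Lambda>1$. We give a necessary and sufficient condition for the extremal weights to converge locally uniformly at rate $n^{-1/2}$. For every covariate distribution, we determine the minimax rate over all continuous outcome distributions and show that the linear program attains it. With bounded constraint functions, this rate is $n^{-1/2}$ if and only if the functions take finitely many values. With $m\le n$ constraints satisfying a small-ball condition, the minimax rate is $(m/n)^{1/2}+n^{-1/4}$. The last result requires no outcome density, nonsingular Hessian, or correct specification, and also applies to ordinary quantile regression.

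KEY WORDS: Causal inference; Linear programming; Minimax rate; Propensity score; Regression rank score; Sensitivity analysis.

## 1. INTRODUCTION

The conclusions of an observational study can be overturned by confounders that were never measured. A sensitivity analysis reports how far an estimate could move under confounding of a given size. To judge whether the worst case is credible, an investigator also needs to see what it is: which subjects are reweighted, and what counterfactual population results. In this article we ask how accurately the worst case can be learned from data.

Tan (2006) introduced what is now called the marginal sensitivity model, which confines the density ratio between counterfactual and observed outcomes to $[\Lambda^{-1},\Lambda]$. His method keeps finitely many of the constraints that this ratio must satisfy and solves a linear program. The solution defines an extremal distribution, from which he drew covariate histograms and survival curves. Later work has supplied bootstrap intervals (Zhao, Small, and Bhattacharya 2019), sharp bounds (Dorn and Guo 2023), and doubly robust procedures (Dorn, Guo, and Kallus 2021; Tan 2022). These results concern the optimal value. For the solution itself, Tan (2006, sec. 4.2) conjectured weak convergence at rate $n^{-1/2}$. To our knowledge, the conjecture has remained open.

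The closest theory is that of quantile regression (Koenker and Bassett 1978), which is dual to the program (Dorn and Guo 2023; Tan 2022). After rescaling, the extremal weights are the regression rank scores of Gutenbrunner and Jurečková (1992), who obtained root-$n$ limits in linear models with regular error densities. Results on the coefficients under misspecification (Angrist, Chernozhukov, and Fernández-Val 2006) or growing dimension (He and Shao 2000; Belloni, Chernozhukov, Chetverikov, and Fernández-Val 2019) require a bounded density and a nonsingular Hessian. Knight (1998) allowed other, prescribed local behavior of the errors. Distribution-free guarantees are available for moments in the span of the regressors (Gibbs, Cherian, and Candès 2025), but they do not say how close the solution is to its population counterpart. Tan's method is meant to need no outcome model, so we study it without one.

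First, suppose that the number of constraints is fixed. In Section 3 we disprove the conjecture, characterize the distributions near which the weights converge at rate $n^{-1/2}$, and confirm the conjecture under density conditions. We then identify a function of the covariate distribution that gives the best possible rate over all continuous outcome distributions. The linear program attains this rate without modification.

Second, suppose that the number $m$ of constraints grows; Tan's data analysis used 152. The argument for fixed $m$ then yields only $(m/n)^{1/4}$. In Section 4 we prove our main result, that the exact rate is $(m/n)^{1/2}+n^{-1/4}$. Thus, once $m\ge n^{1/2}$, an arbitrary continuous outcome distribution is no harder than a normal linear model. Section 5 treats discrete outcomes and confidence sets. All proofs are in the Appendix.

## 2. SENSITIVITY MODEL

We treat the upper bound for the outcome under treatment. The other three bounds follow by changing the sign of the outcome or exchanging the groups.

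*Data and Weights.* Let $(X_i,T_i,Y_i)$, $i=1,\dots,n$, be iid, with propensity score $\pi(x)=P(T=1\mid X=x)\ge\delta>0$. Let $H$ be the distribution of $(X,Y)$ that combines the marginal distribution of $X$ with the *outcome distribution* $P(Y\mid T=1,X)$. Assume that $\int|y|\,dH<\infty$. The outcome distribution is *continuous* if it has no atoms for almost every $x$; it need not have a density.

Let $\tilde G$ place mass $T_i/\{n\pi(X_i)\}$ at $(X_i,Y_i)$. We allow any estimator $\hat G$ of $H$ of the form

$$d\hat G=\{1+\hat\vartheta^\top g(x)+e_n(x)\}\,d\tilde G,\qquad |\hat\vartheta|=O_p(n^{-1/2}),\quad \sup|e_n|=O_p(n^{-1}),\tag{1}$$

where $g$ is bounded, nonrandom, and of fixed dimension. This includes $\tilde G$ itself. It also includes Tan's likelihood estimator under his Theorem 2 or 4, by a Taylor expansion of the fitted value in his extended propensity score model.

*Constraints.* Let $h=(h_1,\dots,h_m)^\top$ be linearly independent, square-integrable functions of $x$ whose span contains the constants. Only the span matters, so we take $E(hh^\top)=I$. Except in Theorem 2(b), $h$ is nonrandom. Tan includes the fitted propensity score among the constraints. A nonrandom span covers that choice if the score is known, follows a linear model in $h$, or is fitted on a separate sample on which we condition.

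*Extremal Distributions.* Fix $\Lambda>1$. For a measure $G$, consider the program

$$\max\int y\lambda\,dG\quad\text{subject to}\quad\int h(\lambda-1)\,dG=0,\qquad \Lambda^{-1}\le\lambda\le\Lambda.\tag{2}$$

Let $\lambda^*$ solve (2) for $G=H$, and let $\hat\lambda$ be any solution for $G=\hat G$. The conjecture is that $\hat\lambda\,d\hat G$ converges weakly to $\lambda^*dH$ at rate $n^{-1/2}$.

Write $\lambda=\Lambda^{-1}+(\Lambda-\Lambda^{-1})a$ and $p=1/(1+\Lambda)$. Then (2) maximizes $\int ya\,dG$ subject to $0\le a\le1$ and $\int h(a-p)\,dG=0$. Define

$$a_\beta=1(y>\beta^\top h),\qquad \varrho(s)=s_+-ps.$$

Let $\beta^*$ and $\hat\beta$ minimize $\int\varrho(y-\beta^\top h)\,dG$ for $G=H$ and $G=\hat G$. By duality, $\hat a=a_{\hat\beta}$ off the plane $y=\hat\beta^\top h$.

Suppose that $H(y=\beta^{*\top}h)=0$, as is true for continuous outcomes. Then the first-order condition makes $a^*=a_{\beta^*}$ feasible. It is the unique population solution, because every feasible $a$ satisfies $\int y(a^*-a)\,dH=\int|y-\beta^{*\top}h|\,|a^*-a|\,dH$.

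*Measuring Error.* We use the average error in the weights,

$$L_n(\lambda)=\int|\lambda-\lambda^*|\,d\tilde G.$$

It controls the error in the distribution. For any class of functions $f$ bounded by 1,

$$\sup_f\Big|\int f\hat\lambda\,d\hat G-\int f\lambda^*dH\Big|\le L_n(\hat\lambda)+\sup_f\Big|\int f\lambda^*d(\tilde G-H)\Big|+O_p(n^{-1/2}).\tag{3}$$

The middle term is $O_p(n^{-1/2})$ for a fixed Vapnik–Chervonenkis (VC) class, such as the indicators that define distribution functions.

We call $r_n$ the *exact rate* over a class of outcome distributions if two statements hold:

- (U) $L_n(\hat\lambda)=O_p(r_n)$ along every sequence of outcome distributions in the class, given (1).
- (L) There is a $c>0$ such that, for all large $n$ and every estimator $\check\lambda$, some member of the class has $P\{L_n(\check\lambda)\ge cr_n\}\ge c$. The estimator may use the true $\pi$ and the true distribution of $X$.

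## 3. FIXED NUMBER OF CONSTRAINTS

### 3.1 Illustration

Let $X$ be uniform on $[-1,1]$ with known $\pi(x)=1/2+x/4$. Use the constraints $(\pi,1-\pi,x^4)$. Under $H$, let $Y=X^4\varepsilon$, where $\varepsilon$ is standard normal and independent of $X$.

Here $a^*=1(\varepsilon>z)$ with $z=\Phi^{-1}(1-p)$, so $E(\lambda^*\mid X)=1$. The population bound is therefore sharp, and $X$ remains uniform under the extremal distribution.

**Theorem 1.** In this example, for every $\Lambda>1$ there is a $c_\Lambda>0$ such that

$$n^{1/4}\Big\{\int 1(x>0)\,\hat\lambda\,d\hat G-\frac12\Big\}\to c_\Lambda\,\mathrm{sign}(Z)\,|Z|^{1/2}$$

in distribution, where $Z$ is standard normal.

The conjecture thus fails for a distribution function at a continuity point. If $1(X>0)$ is recorded as a second covariate, it also fails for the mean of a covariate, so restricting attention to smooth test functions does not help.

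The mechanism is as follows. Sampling leaves an imbalance of order $n^{-1/2}$ in the mean of $X$. The program removes it where doing so costs the objective least, among subjects with $|x|$ of some small order $w$. Moving mass $w$ over a distance $w$ changes the mean by $w^2$. Hence $w$ is of order $n^{-1/4}$.

### 3.2 Given Outcome Distribution

The example suggests asking whether a large change in the weights must produce a comparable change in the moments. Say that $H$ is *stable* if there is a constant $C$ such that

$$\int|a_\beta-a^*|\,dH\le C\,\Big|\int h(a_\beta-a^*)\,dH\Big|\qquad\text{for all }\beta.\tag{4}$$

Call $H_n$ a *local sequence* if $\sup|dH_n/dH-1|=O(n^{-1/2})$. Along such a sequence, $\pi$ is fixed and $L_n$ refers to the solution for $H_n$.

**Theorem 2.** Let $h$ be bounded and let $H$ be fixed.

(a) Suppose that the outcome distribution is continuous. If $H$ is stable, then $L_n(\hat\lambda)=O_p(n^{-1/2})$ along every local sequence. If $H$ is not stable, then no estimator has this property.

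(b) Let $r=y-\beta^{*\top}h$. Suppose that there are $c,C>0$ such that, for all small $\kappa>0$ and all unit vectors $v$,

$$H(|r|\le\kappa)\le C\kappa,\qquad \int 1(|r|\le\kappa,\ r\,v^\top h<0)\,|v^\top h|\,dH\ge c\kappa.\tag{5}$$

Then $L_n(\hat\lambda)=O_p(n^{-1/2})$, even if the sample program uses estimated constraints $\hat h$ with $\sup|\hat h-h|=O_p(n^{-1/2})$.

Condition (5) holds if the outcome has a conditional density that is bounded above and away from zero near the plane $r=0$. By (3), part (b) then confirms the conjecture for Tan's procedure, with the fitted propensity score among the constraints. This case is what the theory of regression rank scores would lead one to expect.

### 3.3 Unrestricted Outcome Distribution

Call a function $\Delta(x)$ with values in $[-1,1]$ a *transfer* if there is a vector $u$ such that $\Delta\,u^\top h>0$ wherever $\Delta\ne0$. A transfer adds weight on one side of a hyperplane and removes it on the other. Define

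$$\omega(\epsilon)=\sup\{E|\Delta|:\ \Delta\text{ is a transfer},\ |E(\Delta h)|\le\epsilon\}.\tag{6}$$

This is a modulus of continuity in the spirit of Donoho and Liu (1991), but it depends only on the distribution of $h(X)$. Rescaling $\Delta$ shows that $\omega(C\epsilon)\le C\omega(\epsilon)$ for $C\ge1$. Constant transfers show that $\omega(\epsilon)\ge\epsilon$ for $\epsilon\le1$.

**Theorem 3.** For every fixed $h$ and covariate distribution, $\omega(n^{-1/2})$ is the exact rate over all continuous outcome distributions. If $n^{1/2}\omega(n^{-1/2})\to\infty$, then the lower bound also holds for estimating the single probability $\int1(u_n^\top h>0)\lambda^*dH$, for suitable known vectors $u_n$.

The coefficient $\hat\beta$ need not converge under these assumptions. The theorem controls the weights regardless. Its last statement shows that a slow rate is not an artifact of the strong loss $L_n$.

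To evaluate $\omega$, consider the small-ball condition

$$P(|u^\top h|\le t)\le Kt\qquad\text{for all unit vectors }u\text{ and all }t>0.\tag{7}$$

**Theorem 4.** (a) If $h$ is bounded, then $\omega(\epsilon)=O(\epsilon)$ if and only if $h(X)$ has finite support.

(b) If $m\ge2$ and $P(u^\top h=0)=0$ for all $u\ne0$, then $\omega(\epsilon)\ge\epsilon^{1/2}/6$ for $\epsilon\le1$. Under (7), $\omega(\epsilon)\le2(K\epsilon)^{1/2}$.

(c) Let $h$ be bounded and satisfy (7), with $m\ge2$. Fix $B_0\ge1+\sup|h|$. Over outcome distributions with $|Y|\le B_0$ and conditional density at most $B_0$, the exact rate is $n^{-1/3}$.

The rate for finite support is a form of Hoffman's (1952) error bound; see Bansil and Kitagawa (2022) for related stability in optimal transport. Part (a) shows that, for bounded constraints, this is the only case in which the conjectured rate holds uniformly over outcomes. Part (c) shows that an upper bound on the outcome density does not restore it.

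## 4. GROWING NUMBER OF CONSTRAINTS

Adding constraints tightens the population bound, so in practice $m$ is large. We now let $m$, $h$, and the covariate distribution depend on $n$. We strengthen (7) by requiring that, for every $k\le m$, all orthonormal $u_1,\dots,u_k$, and all $t>0$,

$$P\Big(\max_{j\le k}|u_j^\top h|\le t\Big)\le(Kt)^k,\tag{8}$$

where $K$ does not depend on $n$. For example, (8) holds with $K=4$ for an intercept and any number of independent standard normal covariates; see the Appendix. No moments beyond $E(hh^\top)=I$ are assumed.

**Theorem 5.** Suppose that $2\le m\le n$ and (8) holds. Then

$$(m/n)^{1/2}+n^{-1/4}$$

is the exact rate over all continuous outcome distributions.

The sampling imbalance in $h$ has length of order $(m/n)^{1/2}$. Substituting this into $\omega$ gives $(m/n)^{1/4}$, and Theorem 4(b) shows that this cannot be improved for an imbalance in the least favorable direction. Theorem 5 says that a random imbalance does much less damage, however the outcome distribution is chosen. The costs of dimension and irregularity add; they do not compound.

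The proof uses no expansion around $\beta^*$. We construct a band of probability $M$ around a plane such that the rule equal to 1 above the band, $1/2$ inside it, and 0 below it is feasible in the population. If the sampling imbalance can be removed by reweighting only subjects in the band, then both solutions are within $O_p(M)$ of this rule. Whether it can be removed depends only on the covariates of those subjects. Under (8), a set of probability $M$ can be as thin as $M$ in only one direction, and thin at all in only $O(\log M^{-1})$ directions. The thinnest direction requires $M^2\gtrsim n^{-1/2}$, and the remaining ones require $M\gtrsim(m/n)^{1/2}$.

Bands of prescribed probability also occur in the $\nu$-support vector regression of Schölkopf, Smola, Williamson, and Bartlett (2000). Our use of small-ball bounds in place of tail conditions follows Koltchinskii and Mendelson (2015). Table 1 collects the rates.

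*Table 1. Exact Rates for the Extremal Weights*

| Constraints | Outcome distributions | Rate |
|---|---|---|
| Fixed, arbitrary | All continuous | $\omega(n^{-1/2})$ |
| Fixed, finite support | All continuous | $n^{-1/2}$ |
| Fixed, bounded, (7), $m\ge2$ | Bounded, with bounded density | $n^{-1/3}$ |
| Fixed, (7), $m\ge2$ | All continuous | $n^{-1/4}$ |
| Growing, (8), $2\le m\le n$ | All continuous | $(m/n)^{1/2}+n^{-1/4}$ |

## 5. IMPLICATIONS FOR DATA ANALYSIS

Two issues arise in applications. With a discrete outcome, both programs can have many solutions. Moreover, an investigator does not know whether $H$ is stable, and so does not know which rate applies. Theorem 6 addresses both.

**Theorem 6.** (a) Let the outcome distribution be arbitrary, with atoms allowed. For a given function $f(x,y)$ bounded by 1, let $I_f$ be the interval of values $\int f\lambda\,dH$ over all population solutions. In the setting of Theorem 3 or 5, the distance from $\int f\hat\lambda\,d\hat G$ to $I_f$ is $O_p(r_n)$, where $r_n$ is the rate in that theorem.

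(b) Let $\pi$ be known and the outcome distribution continuous. Let $\mathcal C$ consist of all solutions of (2) for $G=\tilde G$, with the equality constraint replaced by $\int h(a-p)\,d\tilde G=b$, as $b$ ranges over $|b|^2\le m/(\alpha\delta n)$. For every $n$, $\mathcal C$ contains the restriction of $\lambda^*$ to the sample with probability at least $1-\alpha$. For fixed $h$ and covariate distribution,

$$\sup_{\lambda\in\mathcal C}L_n(\lambda)=O_p\{\omega(n^{-1/2})\}.$$

The supremum is $O_p(n^{-1/2})$ if $h$ is bounded and $H$ is fixed and stable.

Part (b) inverts the moment condition, as Chernozhukov, Hansen, and Jansson (2009) did for correctly specified quantile models. The set is valid without stability and shrinks at the faster rate when stability holds.

There is also a consequence outside causal inference. With $\pi\equiv1$, $\hat\beta$ is the ordinary regression quantile at level $1-p$. By Theorem 5 and facts (F1) and (F3) of the Appendix, the probability that a new outcome falls between the fitted and population planes is $O_p\{(m/n)^{1/2}+n^{-1/4}\}$. When the conditional quantile is linear, this probability is the mean absolute error in conditional coverage.

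## 6. SUMMARY

We have shown that the conjectured $n^{-1/2}$ rate holds under density conditions and fails in general. The failure belongs to the estimation problem. In every setting of Table 1, the original linear program converges as fast as any estimator can.

Our results concern the extremal distribution for the chosen constraints, and do not call into question existing intervals for the bound itself. Three questions remain open. Constraints estimated from the same sample are covered only under (5). The propensity score model has fixed dimension throughout. Finally, condition (8) excludes discrete covariates and localized bases such as splines, for which we have not determined the rate when $m$ grows.

## APPENDIX: PROOFS

We work with $a$ in place of $\lambda$ and write $\ell(a)=\int|a-a^*|\,d\tilde G$, which is proportional to $L_n$. For a function of $x$, even a random one, $E$ integrates over $X$ only. The constants $c$ and $C$ may change from line to line. We use four facts.

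(F1) For a VC-subgraph class of index $O(d)$ whose envelope has bounded second moment, $\sup_f|\int f\,d(\tilde G-H)|=O_p\{(d/n)^{1/2}\}$, uniformly in $H$ (van der Vaart and Wellner 1996, thms. 2.6.7 and 2.14.1). By (1), the same holds for $\hat G$.

(F2) By (1), $\tilde G/2\le\hat G\le2\tilde G$ with probability tending to 1.

(F3) With continuous outcomes, almost surely no plane $y=\beta^\top h$ contains $m+1$ treated observations. Indeed, given the covariates, their independent and atomless outcomes would have to lie in a fixed proper subspace.

(F4) Let $h$ be fixed and bounded and the outcome continuous. Put $D(x)=\int(a_{\hat\beta}-a^*)\,H(dy\mid x)$. For each $x$ the integrand has one sign, so $D$ is a transfer with direction $\beta^*-\hat\beta$. By (F1) and (F3),

$$|E(Dh)|=O_p(n^{-1/2}),\qquad \ell(\hat a)=E|D|+O_p(n^{-1/2}).$$

A transfer $\Delta$ with unit direction $u$ satisfies $E|\Delta\,u^\top h|\le|E(\Delta h)|$. Hence, for $t>0$,

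$$E|\Delta|\le E\{|\Delta|\,1(|u^\top h|\le t)\}+|E(\Delta h)|/t.\tag{A.1}$$

**Lemma A.1.** Let $B=\{|y-\beta^\top h|\le\kappa\}$ with $\kappa>0$. Suppose that $\tilde a$ is feasible for $G$ and equals 1 above $B$ and 0 below $B$. Then every solution $a$ for $G$ satisfies $\int_{B^c}|a-\tilde a|\,dG\le G(B)$.

*Proof.* Optimality and feasibility give

$$0\le\int(y-\beta^\top h)(a-\tilde a)\,dG\le\kappa\,G(B)-\kappa\int_{B^c}|a-\tilde a|\,dG.\qquad\square$$

**Lemma A.2.** Let $\mathcal K$ be a compact, convex, symmetric subset of a Euclidean space $V$, and let $V'\subset V$ have codimension at most $k$. There are at most $5^k$ points $v_j\in\mathcal K$ such that, for every $\xi$,

$$\sup_{v\in\mathcal K}|v^\top\xi|\le2\max_j|v_j^\top\xi|+3\sup_{v\in\mathcal K\cap V'}|v^\top\xi|.$$

*Proof.* Let $Q$ be the quotient map onto $V/V'$. The set $Q\mathcal K$ is the unit ball of a norm on its span. By comparing volumes, it has a $1/2$-net $\{Qv_j\}$ with at most $5^k$ elements. For $v\in\mathcal K$, successive approximation gives $Qv=Qv'$, where $v'=\sum_{l\ge0}2^{-l}v_{j_l}\in2\mathcal K$. Then $v-v'\in3\mathcal K\cap V'$. $\square$

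### Proof of Theorem 1

Use the basis $h=(1,x,x^4)^\top$ and write $\hat\beta^\top h=v_0+v_1x+(z+v_2)x^4$. Then

$$D(x)=\psi\{v_2+(v_0+v_1x)/x^4\},\qquad \psi(t)=1-\Phi(z+t)-p.$$

The function $\psi$ is strictly decreasing and 1-Lipschitz, with $\psi(0)=0$.

Because $P(u^\top h=0)=0$ for $u\ne0$, compactness gives $\sup_{|u|=1}P(|u^\top h|\le t)\to0$ as $t\to0$. Thus (F4) and (A.1) give $E|D|=o_p(1)$. Asymptotic equicontinuity for VC classes and (F3) then give

$$E(Dh)=-\int h(a^*-p)\,d\hat G+o_p(n^{-1/2}).$$

Since $E(a^*\mid X)=p$, (1) allows us to replace $\hat G$ by $\tilde G$. Hence $n^{1/2}E(Dh)$ has a centered, nonsingular normal limit.

By (F1), the quantity in braces in the theorem equals $(\Lambda-\Lambda^{-1})E\{D\,1(X>0)\}+O_p(n^{-1/2})$. By the almost sure representation theorem, it suffices to prove the following deterministic claim. If $E|D|\to0$, $E(Dh)=O(n^{-1/2})$, and $n^{1/2}E(XD)\to b\ne0$, then

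$$n^{1/4}E\{D\,1(X>0)\}\to c\,\mathrm{sign}(b)|b|^{1/2},\tag{A.2}$$

where $c>0$ depends only on $p$.

The argument of $\psi$ tends to 0 in measure and lies in a finite-dimensional space, so $(v_0,v_1,v_2)\to0$. Put $w=\max(|v_0|^{1/4},|v_1|^{1/3})$ and $D_1=D-\psi(v_2)$. Then

$$|D_1(x)|\le2\min\{1,(w/|x|)^3\}.$$

This gives $E(XD)=E(XD_1)=O(w^2)$, so $n^{-1/2}=O(w^2)$. It also gives $E(X^4D_1)=O(w^3)$. From $E(X^4D)=O(n^{-1/2})$ we obtain $\psi(v_2)=O(w^2)$, and from $E(D)=O(n^{-1/2})$ we then obtain $E(D_1)=O(w^2)$.

Take any subsequence along which $(v_0/w^4,v_1/w^3)\to(s_0,s_1)\ne0$. Then $D_1(wt)\to\Psi(t)=\psi\{(s_0+s_1t)/t^4\}$. By dominated convergence,

$$\int_{\mathbb R}\Psi=0,\qquad \frac{E(XD)}{w^2}\to J_1=\frac12\int_{\mathbb R}t\Psi,\qquad \frac{E\{D\,1(X>0)\}}{w}\to J_0=\frac12\int_0^\infty\Psi.$$

The first equation forces $s_1\ne0$. Thus $\Psi$ changes sign exactly once and integrates to zero. It follows that $J_0$ and $J_1$ are nonzero and have the sign of $-s_1$.

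By monotonicity, the first equation determines $s_0$ from $s_1$. Therefore $\Psi$ is unique up to a substitution $t\mapsto\gamma t$ with $\gamma\ne0$. Such a substitution leaves $J_0^2/|J_1|$ unchanged, so (A.2) holds with $c^2=J_0^2/|J_1|$.

### Proof of Theorem 2

(a) Suppose that $H$ is stable. The solution $a_{\beta_n}$ for $H_n$ satisfies $\int h(a_{\beta_n}-p)\,dH=O(n^{-1/2})$. By (F1) and (F3), $a_{\hat\beta}$ satisfies the same bound in probability. By (4), both are within $O_p(n^{-1/2})$ of $a^*$ in $L_1(H)$. Applying (F1) to the functions $|a_\beta-a_{\beta'}|$, and using (F3) again, gives the result.

Suppose that $H$ is not stable. Choose threshold rules $a_k$ such that

$$M_k=\int|a_k-a^*|\,dH>k|b_k|,\qquad b_k=\int h(a_k-p)\,dH.$$

Then $b_k\to0$, and $b_k\ne0$ by uniqueness of $a^*$. Define

$$dH^k\propto\{1+(a_k-p)\eta_k^\top h\}\,dH,\qquad \eta_k=-\Big\{\int hh^\top(a_k-p)^2dH\Big\}^{-1}b_k.$$

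We have $|\eta_k|\le|b_k|/p^2$ and $\int h(a_k-p)\,dH^k=0$, so $a_k$ is the solution for $H^k$.

At the sample sizes $n_k=\lceil|b_k|^{-2}\rceil$, which we may take to be increasing, the $H^k$ form part of a local sequence. The likelihood ratios of the samples have bounded second moments in both directions, so the two sequences of laws are mutually contiguous. An estimator with the stated property would therefore force $\ell(a_k)=O_p(n_k^{-1/2})$ under $H$. But $\ell(a_k)=M_k\{1+o_p(1)\}$ and $M_k>kn_k^{-1/2}$, a contradiction.

(b) Let $\kappa=An^{-1/2}$. Consider functions $\phi$ that vanish for $|r|>\kappa$ and satisfy $0\le a^*+\phi\le1$. The vectors $\int\hat h\phi\,d\hat G$ form a compact convex set with support function

$$S(v)=\int_{-\kappa\le r<0}(v^\top\hat h)_+\,d\hat G+\int_{0<r\le\kappa}(v^\top\hat h)_-\,d\hat G.$$

With $(h,\tilde G)$ in place of $(\hat h,\hat G)$, (5) shows that $S(v)$ has mean at least $c\kappa$ and variance $O(\kappa/n)=o(\kappa^2)$ for each unit $v$. With probability tending to 1, it is also $C\kappa$-Lipschitz in $v$. A finite net, (F2), and the uniform convergence of $\hat h$ now give $\inf_{|v|=1}S(v)\ge c\kappa$ with probability tending to 1, where $c$ does not depend on $A$.

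The imbalance $\int\hat h(a^*-p)\,d\hat G$ is $O_p(n^{-1/2})$. For large $A$, therefore, with probability arbitrarily close to 1 some $\tilde a=a^*+\phi$ is feasible and $\sup|\beta^{*\top}(\hat h-h)|\le\kappa$. Apply Lemma A.1 with the constraints $\hat h$ and the band $|y-\beta^{*\top}\hat h|\le2\kappa$. It gives

$$\int|\hat a-a^*|\,d\hat G\le2\hat G(|r|\le3\kappa)=O_p(\kappa).$$

### Proof of Theorem 3

*Upper Bound.* Put $\hat\Delta=\hat a-a^*$, $u=\beta^*-\hat\beta$, and $s=\mathrm{sign}(u^\top h)\in\{0,\pm1\}$. Almost surely no observation lies on the population plane. Hence $\hat\Delta>0$ implies $\hat\beta^\top h\le y<\beta^{*\top}h$, and $\hat\Delta<0$ implies the reverse inequalities. Thus $\hat\Delta=|\hat\Delta|s$ on the sample. Moreover,

$$\int h\hat\Delta\,d\hat G=-\int h(a^*-p)\,d\hat G=O_p(n^{-1/2}).$$

For every $v\in\mathbb R^m$,

$$|\hat\Delta|=|\hat\Delta|(|s|-s\,v^\top h)+\hat\Delta\,v^\top h\le(|s|-s\,v^\top h)_++\hat\Delta\,v^\top h.$$

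As $u$ and $v$ vary, the functions $(|s|-s\,v^\top h)_+/(1+|v|)$ form a VC-subgraph class with envelope $1+|h|$. By (F1), there is an $\epsilon_n=O_p(n^{-1/2})$ such that

$$\int|\hat\Delta|\,d\hat G\le\epsilon_n+\inf_v\{E(|s|-s\,v^\top h)_++\epsilon_n|v|\}.$$

Write the positive part as a supremum over functions $0\le q(x)\le1$, which form a weak-* compact convex set. By the minimax theorem, the infimum equals

$$\sup_q\inf_v\big[E\{q(|s|-s\,v^\top h)\}+\epsilon_n|v|\big]=\sup\{E(q|s|):|E(qsh)|\le\epsilon_n\}.$$

This is at most $\omega(\epsilon_n)$, because $qs$ is a transfer. Statement (U) follows from (F2) and the properties of $\omega$ noted after (6).

*Lower Bound.* Let $\Delta$ be a transfer with unit direction $u$ such that $|E(\Delta h)|\le n^{-1/2}$ and $E|\Delta|\ge n^{-1/2}/2$. We prove (L) with $r_n=E|\Delta|$; the theorem follows on choosing $E|\Delta|\ge\omega(n^{-1/2})/2$. After changing the signs of $\Delta$ and $u$ if necessary, $E\Delta_+\ge E|\Delta|/2$.

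Let $\gamma=\inf_{|v|=1}E|v^\top h|>0$. The convex set $\{E(\phi h):|\phi|\le1\}$ has support function $E|v^\top h|$, and so contains the ball of radius $\gamma$. Hence there is a $\phi$ with $E(\phi h)=E(\Delta h)$ and $|\phi|\le n^{-1/2}/\gamma$.

Put $c_0=p/4$ and $d(x)=|u^\top h(x)|$. For $j=0,1$, define an outcome distribution that is uniform on each of three intervals:

- $(d,d+1)$, with probability $p-c_0\Delta_--jc_0\phi$;
- $(-d,d)$, with probability $c_0|\Delta|$;
- $(-d-1,-d)$, with the remaining probability.

For large $n$, the first and third probabilities are at least $p/2$ and $1/4$. The chi-squared divergence per observation is therefore $O(1/n)$. Consequently the error probabilities of any test between the two samples sum to at least a positive constant, depending only on $p$ and $\gamma$.

Under $j=0$, the rule $a_u$ has conditional mean $p$. Under $j=1$, the rule $a_{-u}$ has conditional mean $p+c_0(\Delta-\phi)$. Each is feasible, and so each is the population solution in its own case.

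The two rules differ by 1 on the middle interval. Under either distribution, its $\tilde G$-measure exceeds $c_0E|\Delta|/2$ with probability tending to 1. An estimator with $\ell<c_0E|\Delta|/4$ then identifies $j$, which proves (L).

Finally, the integrals of the two solutions over $\{u^\top h>0\}$ differ by $c_0E\Delta_++O(n^{-1/2})$. The same testing argument proves the last assertion.

### Proof of Theorem 4

(a) With finite support, $u^\top h$ has finitely many sign patterns. For each, fix a representative $u$ such that $|u^\top h|\ge1$ wherever it is nonzero. A transfer with that pattern satisfies $E|\Delta|\le u^\top E(\Delta h)\le|u|\epsilon$.

With bounded infinite support, for any $\eta>0$ there are two support points at distance less than $\eta$. Small neighborhoods $U$ and $U'$ of these points are strictly separated by an affine function of $h$. This function is linear in $h$, because the span contains the constants. For small $t$, the transfer $t\{1_U/P(U)-1_{U'}/P(U')\}$ has mass $2t$ and moment of length at most $2\eta t$. Thus $\omega(\epsilon)/\epsilon\ge1/\eta$ for all small $\epsilon$.

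(b) The upper bound is (A.1) with $t=(\epsilon/K)^{1/2}$.

For the lower bound, $(h_1,h_2)$ lies in the disk of radius 2 with probability at least $1/2$. Divide the disk into $N\ge2$ equal sectors. One has probability at least $1/(2N)$. Let $q$ be the multiple of its indicator with $Eq=1/(2N)$. On this sector, $|u_0^\top h|\le7/N$ for the unit vector $u_0$ in the $(h_1,h_2)$-plane perpendicular to its bisector.

Let $u$ minimize $E(q|u^\top h|)$ over the unit sphere. This function is differentiable because hyperplanes are null. Its gradient is $E(\Delta h)$, where $\Delta=q\,\mathrm{sign}(u^\top h)$. At the minimum the gradient is parallel to $u$, so its length is $E(q|u^\top h|)\le4/N^2$. Taking $N=\lceil2\epsilon^{-1/2}\rceil$ gives $\omega(\epsilon)\ge1/(2N)\ge\epsilon^{1/2}/6$.

(c) Since $p|s|\le\varrho(s)\le|s|$, comparison with $\beta=0$ shows that $|\beta^*|=O(1)$ and $|\hat\beta|=O_p(1)$. The density bound then gives $|D|\le O_p(1)|u^\top h|$, where $u$ is the unit direction of $D$. By (F4), (7), and (A.1),

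$$E|D|\le O_p(t^2)+O_p(n^{-1/2}/t).$$

Taking $t=n^{-1/6}$ proves (U).

For (L), take $q$ from part (b), and let $u$ be a unit eigenvector for the smallest eigenvalue of $E(qhh^\top)$. That eigenvalue is at most $25/N^3$. The transfer $\Delta=q\,u^\top h/\sup|h|$ has $|E(\Delta h)|\le25/N^3$. By (7), at least half of the mass of $q$ lies where $|u^\top h|>1/(4KN)$, so $E|\Delta|\ge c/N^2$.

Take $N=\lceil3n^{1/6}\rceil$ and use the construction in the proof of Theorem 3. Because $|\Delta|\le|u^\top h|$, both outcome distributions have density at most 1, and both satisfy $|Y|\le B_0$.

### Proof of Theorem 5

Put $M=A\{(m/n)^{1/2}+n^{-1/4}\}$ with $A\ge1$. Call an event *likely* if the limit inferior of its probability tends to 1 as $A\to\infty$. Since $\ell\le1/\delta$, we may assume for the upper bound that $M<\min(p,1/5)$.

*Step 1: A Feasible Band.* With $r=y-\beta^\top h$, consider

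$$F(\beta,\kappa)=\int\{\varrho(r-\kappa)+\varrho(r+\kappa)\}\,dH-M\kappa.$$

This convex function is at least $p\int|r|\,dH+(p-M)|\kappa|$, so it attains its minimum. It is differentiable because the outcome is continuous.

At the minimum, the equation for $\kappa$ says that $\kappa>0$ and that $B=\{|r|\le\kappa\}$ has $H(B)=M$. The equation for $\beta$ says that

$$\bar a=\tfrac12\{1(r>\kappa)+1(r>-\kappa)\}$$

is feasible for $H$. By Lemma A.1,

$$\int_{B^c}|a^*-\bar a|\,dH\le M.\tag{A.3}$$

The band $B$ and the rule $\bar a$ are nonrandom.

*Step 2: Thin Directions.* Call a unit vector $u$ *$t$-thin* if $H(B,\ |u^\top h|\le t)>3M/4$. Put

$$c_1=10^{-4}/K,\quad t_0=c_1M,\quad t_1=c_1M^{1/2},\quad t_2=c_1,\quad k=\lfloor\log_5(1/M)\rfloor\ge1.$$

By (8), no vector is $t_0$-thin. Two orthogonal $t_1$-thin vectors would give $M/2<(Kt_1)^2$, which is false.

Suppose that there were $k$ orthonormal $t_2$-thin vectors $u_j$. By Markov's inequality, on a subset of $B$ of probability at least $M/2$, at least half of the $|u_j^\top h|$ would be at most $c_1$. But (8) and a union bound give

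$$P\big(|u_j^\top h|\le c_1\text{ for at least }k/2\text{ indices }j\le k\big)\le2^k(Kc_1)^{k/2}=50^{-k}.\tag{A.4}$$

This is less than $M/2$, because $M>5^{-k-1}$.

Let $V_0=\mathbb R^m$. Let $V_1$ be the orthogonal complement of a $t_1$-thin vector, or $V_0$ if there is none. Let $V_2$ be the orthogonal complement within $V_1$ of a maximal orthonormal set of $t_2$-thin vectors in $V_1$. The successive codimensions are at most 1 and $k$, and

$$H(B,\ |u^\top h|>t_l)\ge M/4\qquad\text{for all unit }u\in V_l,\quad l=0,1,2.\tag{A.5}$$

*Step 3: Removing the Imbalance.* Split the sample into halves, write $\tilde G=\tilde G_1+\tilde G_2$, and define

$$N_j(v)=\int_B|v^\top h|\,d\tilde G_j,\qquad \xi_j=\int h(\bar a-p)\,d\tilde G_j,\qquad j=1,2.$$

Each $\xi_j$ has mean zero and covariance at most $I/(\delta n)$.

The sets in (A.5) belong to a VC class of index $O(m)$. By (F1), it is likely that all of them have $\tilde G_j$-measure at least $M/16$. On this event, $N_j(v)\ge Mt_l|v|/16$ for $v\in V_l$. Hence $\mathcal K_j=\{v:N_j(v)\le1\}$ meets $V_l$ in a set of radius at most $R_l$, where

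$$R_0=CM^{-2},\qquad R_1=CM^{-3/2},\qquad R_2=CM^{-1}.$$

Condition on the second half of the sample, and suppose that its event holds. Apply Lemma A.2 to $V_1\subset V_0$ and then to $V_2\subset V_1$. Bound each maximum by the square root of the sum of squares. Because $\xi_1$ is independent of $\mathcal K_2$ and $5^k\le1/M$, the conditional mean of $\sup_{v\in\mathcal K_2}|v^\top\xi_1|$ is at most

$$\frac{2\sqrt5\,R_0+6\cdot5^{k/2}R_1+9\sqrt m\,R_2}{(\delta n)^{1/2}}\le\frac{C}{M^2n^{1/2}}+\frac{C}{M}\Big(\frac mn\Big)^{1/2}\le\frac CA.$$

The same bound holds with the halves exchanged. It is therefore likely that, for all $v$,

$$|v^\top\xi_1|\le N_2(v)/8,\qquad |v^\top\xi_2|\le N_1(v)/8.$$

The actual imbalance is $\xi=\int h(\bar a-p)\,d\hat G=\xi_1+\xi_2+\xi_0$, where $\xi_0$ comes from (1). For each component $g_l$ of $g$, the vector $\int h(\bar a-p)g_l\,d\tilde G$ has mean of length at most $\sup|g_l|$ and total variance $O(m/n)$. The term involving $e_n$ is $O_p(m^{1/2}/n)$. Thus $|\xi_0|=O_p(n^{-1/2})$. Since $R_0n^{-1/2}\le C/A^2$, it is likely that $|v^\top\xi_0|\le N_1(v)/8$ for all $v$.

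Combining these bounds with (F2), it is likely that

$$|v^\top\xi|\le\tfrac14\{N_1(v)+N_2(v)\}\le\tfrac12\int_B|v^\top h|\,d\hat G\qquad\text{for all }v.$$

The right side is the support function of $\{\int_Bh\phi\,d\hat G:|\phi|\le1/2\}$, so this set contains $-\xi$. Hence some $\tilde a=\bar a+\phi1_B$ is feasible for $\hat G$.

*Step 4: Upper Bound.* On this event, Lemma A.1 gives $\int_{B^c}|\hat a-\bar a|\,d\hat G\le\hat G(B)$. With (F2),

$$\ell(\hat a)\le5\,\tilde G(B)+\int_{B^c}|a^*-\bar a|\,d\tilde G.$$

By (A.3), the right side has mean at most $6M$. This proves (U).

*Step 5: Lower Bound.* Condition (8) gives $\gamma\ge1/(4K)$ in the proof of Theorem 3. That proof and Theorem 4(b) yield (L) at rate $n^{-1/4}$, with constants free of $m$. It remains to prove (L) at rate $(m/n)^{1/2}$.

Let $Y=\beta^\top h+\varepsilon$ with standard normal $\varepsilon$, so that $a^*=1(\varepsilon>z)$. Give $\beta$ the prior $N(0,I/n)$. Given all observations but the $i$th, $\beta$ is normal with covariance

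$$\Sigma=\Big\{nI+\sum_{j\ne i}T_jh(X_j)h(X_j)^\top\Big\}^{-1}.$$

With probability at least $1/2$, $\mathrm{tr}\,\Sigma^{-1}\le4nm$. In that case $\lceil m/2\rceil$ eigenvalues of $\Sigma$ are at least $1/(8n)$. Apply (A.4), with $k=\lceil m/2\rceil$, to their eigenvectors. With probability at least $\delta/3$, we then have $T_i=1$ and

$$h(X_i)^\top\Sigma\,h(X_i)\ge s^2,\qquad s=\min(c_1,1)\{m/(32n)\}^{1/2}.$$

On this event, the data carry no more information about $\varepsilon_i$ than does $\varepsilon_i+sZ$, for an independent standard normal $Z$. The density of $(\varepsilon_i,\varepsilon_i+sZ)$ is at least $c/s$ on the square $[z-s,z+s]^2$. Consequently, for any estimator $\check a$, which we may truncate to $[0,1]$, the quantity

$$\ell'=n^{-1}\sum_iT_i\,|\check a_i-a_i^*|\,1(|\varepsilon_i-z|\le s)$$

has prior mean at least $cs$. It is bounded by a binomial proportion whose second moment is at most $s^2+s/n\le2s^2$ for large $n$. The Paley–Zygmund inequality gives $P(\ell'\ge cs)\ge c$ under the prior, and hence under some $\beta$. Since $\ell(\check a)\ge\ell'$, the proof is complete.

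### Verification of Condition (8) for Normal Covariates

Let $h=(1,X^\top)^\top$ with $X$ standard normal. The vector $(u_j^\top h)_{j\le k}$ is normal with some mean $\mu$, $|\mu|\le1$, and covariance $I-\mu\mu^\top$. Its coordinate along $\mu$ is $N(|\mu|,1-|\mu|^2)$, whose density is at most 1 on $[-1/2,1/2]$. The orthogonal coordinates are independent standard normals.

If $t\sqrt k\le1/2$, the cube $[-t,t]^k$ therefore has probability at most $(2t)^k$. Otherwise, its probability is at most the volume of its projection orthogonal to $\mu$. That volume is at most $\sqrt k(2t)^{k-1}\le k(2t)^k\le(4t)^k$.

### Proof of Theorem 6

(a) Attach to each subject an independent $U$, uniform on $[0,1]$. The outcome $Y+\eta f(X,Y)+\eta^2U$ is continuous. Let $\hat a_\eta$ and $a_\eta^*$ be the sample and population solutions for this outcome, with the weights unchanged. Comparing the optimality of $\hat a$ and $\hat a_\eta$ gives

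$$\int f\hat a\,d\hat G\le\int f\hat a_\eta\,d\hat G+\eta\int d\hat G.$$

The rule $E(a_\eta^*\mid X,Y)$ is feasible for the original population program and within $O(\eta)$ of its optimal value. By weak-* compactness, all of its limit points as $\eta\to0$ are solutions. We can therefore choose $\eta=\eta_n\le1/n$ so that the population mean of $fa_\eta^*$ exceeds $\max\int fa\,dH$ by at most $1/n$, where the maximum is over population solutions.

Statement (U) applies along this sequence of continuous outcomes. With (1) and Chebyshev's inequality, it gives

$$\int f\hat a\,d\hat G\le\max\int fa\,dH+O_p(r_n).$$

Apply the same argument to $-f$, and return to the scale of $\lambda$ using $\int f\,d(\hat G-H)=O_p(n^{-1/2})$.

(b) The threshold rule $a^*$ solves the sample program with $b=\int h(a^*-p)\,d\tilde G$. This vector has mean zero and total variance at most $m/(\delta n)$, so Markov's inequality gives the coverage.

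By linear programming duality, every member of $\mathcal C$ agrees with a threshold rule off some plane. The upper bounds in Theorems 2(a) and 3 use only this property and the bound $\int h(\hat a-p)\,d\hat G=O_p(n^{-1/2})$. They therefore hold uniformly over $\mathcal C$.
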